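# What Feedback Buys in Dynamic Pruning: Best-Mask Guarantees and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic pruning with feedback (DPF) keeps the $k$ largest of $d$ weights in the forward pass and updates all $d$. Its original analysis has an error term proportional to the squared norm of the pruned weights. We prove guarantees without this term for DPF from a Gaussian initialization, with no restricted eigenvalue assumption.

For linear predictors with bounded features and a convex Lipschitz loss, DPF comes within $O(R\sqrt{\log d/T})$ of every $k$-sparse model of norm at most $R/\sqrt k$, using $T\gtrsim\log d$ samples, provided $k\gtrsim(T\log d)^{3/2}$. This rate is minimax optimal for $k\le d^{0.9}$.

For two-layer networks with bounded Lipschitz units, we train both layers in the mean-field scaling, prune the output layer and add a little gradient noise. DPF then approaches the global optimum over norm-bounded networks of any width. The numbers of steps and of active units are polynomial, while the number of pruned units is exponential.

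Finally, we give a linear classification task that DPF learns from $O(\log d)$ samples with $O(\log^3 d)$ weights. One-pass hinge-loss SGD with pruning before, after or incrementally during training stays near chance on it, even with $d^{1/5}$ samples and $d^{9/10}$ weights.

## 1 Introduction

Pruning turns a large model into one that is cheap to evaluate. The mask can be chosen before training, chosen after training, or shrunk gradually along the way. In all three cases a removed weight is lost. Lin et al. (2020) proposed DPF, in which removed weights keep receiving gradients and can return. In their experiments it beat the three alternatives in almost all settings. They also found that, for a fixed number of nonzero weights, it pays to start from a wider model.

Their theory does not explain these observations. Its bounds contain the squared norm of everything that was pruned, and this can grow linearly with the width. Its comparison with one-shot pruning is a comparison of two upper bounds. Two questions remain. Does DPF find a mask that is nearly as good as the best one? Does it achieve anything that irreversible pruning cannot?

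We answer both in the overparametrized regime, where the prediction is a sum of many small contributions. The difficulty is that feedback can pile weights up at the pruning threshold, so that much of the mask changes in one step. We show that a Gaussian perturbation prevents this.

**Contributions.**

- For convex Lipschitz losses that are smooth or come from a linear predictor, DPF competes with the best norm-bounded $k$-sparse model up to an additive error. The budget $k$ needs to be only polylogarithmic in $d$ and polynomial in the inverse accuracy (Theorem 4.1).
- For two-layer networks with a pruned output layer and a large enough pool of pruned units, noisy DPF reaches a near-global optimum. Active units may move far from their initialization (Theorem 4.2, Corollary 4.3).
- For one-pass training of a linear classifier, there is an exponential gap in sample complexity between DPF and a broad class of irreversible methods (Theorem 5.1).

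## 2 Related work

**Pruning with feedback.** Straight-through training is related to dual averaging (Bai et al., 2019; Dockhorn et al., 2021), and our potential function comes from that view. Mohamed et al. (2024) prove support recovery for a straight-through method under restricted isometry. For quantized weights, Eamaz (2027) compares straight-through training with the best last layer on the initial features, in a regime where few hidden weights change.

**Sparse optimization.** Thresholding methods compete with $s$-sparse models under restricted strong convexity or related conditions. They use order $\kappa^2s$ or $\kappa s$ weights, where $\kappa$ is a restricted condition number (Jain et al., 2014; Liu & Barber, 2020; Peste et al., 2021; Axiotis & Sviridenko, 2022). At arbitrarily high accuracy, a nearly linear dependence on $\kappa$ is conditionally necessary (Lin, Mirrokni & Woodruff, 2026). We allow $\kappa=\infty$ and use no extra weights, at the price of an additive error. The statistical rate itself is known for purpose-built convex methods, whose output can be sparsified afterwards (Shalev-Shwartz et al., 2010; Argyriou et al., 2012). What is new is that DPF attains it.

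**Pruning before and after training.** Malach et al. (2020) relate the pruning of neurons to random features, and Ye et al. (2020) select subnetworks greedily. Vural & Erdogdu (2024) show that pruning helps to learn sparse features. Kumar et al. (2024) give an information-theoretic barrier to pruning at initialization. We know of no earlier lower bound that separates DPF from all three irreversible schemes.

**Global convergence.** For dense mean-field networks, Chizat & Bach (2018) and Petit et al. (2026) show that the limit of the gradient flow is optimal if it exists. Langevin noise gives rates that can be exponentially slow (Mei et al., 2018). The closest result to Theorem 4.2 is that of Wei et al. (2019), who need polynomially many steps for an infinite network whose neurons are continually re-initialized. Chizat (2022) uses exponentially many active particles. Rotskoff et al. (2019) and De Castro et al. (2026) add explicit birth and death. In our result the forward network has polynomial size, and magnitude pruning alone selects it.

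**Borrowed techniques.** Stabilizing a leader by noise is due to Hannan and to Kalai & Vempala (2005). Devroye et al. (2013) use random-walk noise for this, and Abernethy et al. (2015) use hazard rates. We handle adaptivity by counting short transcripts, as in Dwork et al. (2015). Eamaz (2027) has a related count over lists of residuals. We also use Maurey's sampling argument.

## 3 Method

We minimize $f(w)=\mathbb E\,F(w;\xi)$ over $w\in\mathbb R^d$ from independent samples $\xi_t$. All risks are assumed finite. Let $H_k(w)$ keep the $k$ entries of largest magnitude and set the others to zero. DPF iterates

$$
\tilde w_t=H_k(w_t),\qquad w_{t+1}=w_t-\gamma g_t+\zeta_t,\qquad g_t\in\partial F(\tilde w_t;\xi_t). \tag{DPF}
$$

Here $w_0\sim\mathcal N(0,\sigma^2I)$, the vectors $\zeta_t\sim\mathcal N(0,\nu^2I)$ and the samples are all independent. The gradient estimate remains unbiased, so this is an instance of the scheme of Lin et al. (2020), with the mask recomputed at every step.

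**Parameters.** Fix a scale $R>0$, an accuracy $\varepsilon\in(0,1]$ and a failure probability $\beta\in(0,1)$. Throughout we assume

$$
d\ge 2k,\qquad \lambda\ge\log(100\,dT/\beta),\qquad T\ge\lambda/\varepsilon^2 .
$$

With $C_0=2200$ we set

$$
\gamma=\frac{R}{\varepsilon kT},\qquad \sigma=\frac{C_0\gamma\sqrt\lambda}{\varepsilon},\qquad \nu=\frac{\gamma}{\sqrt{2\lambda}},\qquad n=\Big\lceil\frac{2C_0^2\lambda^2}{\varepsilon^2}\Big\rceil. \tag{1}
$$

If $T\le n$, one may take $\nu=0$ instead. The output is the iterate $\tilde w_t$, $0\le t<T$, chosen with probability $p_t\propto(1+1/T)^{-t}$. The letter $C$ denotes sufficiently large absolute constants.

**Competitors.** We compare with the $k$-support ball (Argyriou et al., 2012),

$$
\mathcal U_R=\Big\{u:\ \langle w,u\rangle\le \tfrac{R}{\sqrt k}\|H_k(w)\|_2\ \text{ for all }w\Big\}.
$$

It contains every $k$-sparse $u$ with $\|u\|_2\le R/\sqrt k$, whatever its mask. It also contains every $u$ with $\|u\|_1\le R$ and $\|u\|_\infty\le R/k$, because such a $u$ satisfies $\langle w,u\rangle\le\frac Rk\|H_k(w)\|_1$.

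## 4 Convergence Analysis

Proofs of the theorems and of the corollary are in Appendix A.

**Convergence on convex functions.** We consider two kinds of losses.

- *Linear predictors:* $F(w;z,y)=\ell(\langle w,z\rangle,y)$, where $\|z\|_\infty\le1$ and $\ell(\cdot,y)$ is convex and 1-Lipschitz.
- *Smooth losses:* $F(\cdot;\xi)$ is convex, $\|\nabla F\|_\infty\le1$, and $\|\nabla F(w;\xi)-\nabla F(v;\xi)\|_\infty\le L\|w-v\|_1$. Euclidean $L$-smoothness implies the last condition, and $\xi$ may be a mini-batch.

**Theorem 4.1.** *Let $k\ge C\lambda^3/\varepsilon^3$ for linear predictors, or $k\ge C(1+LR)^2\lambda^7/\varepsilon^9$ for smooth losses. With probability at least $1-\beta$, DPF with parameters (1) satisfies*

$$
\sum_{t<T}p_tf(\tilde w_t)\le\min_{u\in\mathcal U_R}f(u)+C\varepsilon R,
$$

*and at most $\varepsilon k$ weights enter the mask in any step.*

The convex bound of Lin et al. (2020) contains the term $L\|w_t-\tilde w_t\|_2^2$, which is of order $Ld\sigma^2$ already at initialization. Here the width enters only through $\lambda$.

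For linear predictors and $T\ge\lambda$, choose $\varepsilon=\sqrt{\lambda/T}$. Then $T\le n$, so no noise is needed, and the excess risk is

$$
O\big(R\sqrt{\lambda/T}\big)\qquad\text{whenever } k\ge C(\lambda T)^{3/2}. \tag{2}
$$

SGD that is told the best mask in advance has the guarantee $O(R/\sqrt T)$. Finding the mask during the same pass thus costs a factor $\sqrt\lambda$.

This factor is necessary. Take $\lfloor d/k\rfloor$ functions with values $\pm1$ that shatter $V=\lfloor\log_2(d/k)\rfloor$ points, and use $k$ copies of each as features. Use labels $\pm R$ and the absolute loss. Weight $R/k$ on one group of copies gives a model in $\mathcal U_R$ whose risk is $2R$ times its classification error. Any predictor has risk at least $2R$ times the error of its clipped randomized rounding. The standard agnostic lower bound (Devroye & Lugosi, 1995) therefore gives every learner a worst-case excess risk $\Omega(R\sqrt{V/T})$ for $T\ge V$. For $k\le d^{0.9}$ this matches (2) with $\lambda=O(\log d)$.

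**Convergence on non-convex functions to the global optimum.** Now consider the network $z\mapsto\sum_{j\le d}\tilde w_j\,\phi(\theta_j,z)$. We assume $|\phi|\le1$ and that $\phi(\cdot,z)$ is $K$-Lipschitz on $\mathbb R^p$. A unit may be a single neuron or a whole subnetwork with its own parameters. The risk of a predictor $h$ is $\mathcal L(h)=\mathbb E\,\ell(h(z),y)$, with $\ell$ as above.

Let $h_t$ be the pruned network at step $t$, and let $c_t\in\partial\ell(h_t(z_t),y_t)$. The output weights follow (DPF) with $g_{t,j}=c_t\phi(\theta_{t,j},z_t)$. The hidden weights are drawn independently from a distribution $\pi$ and follow the gradient at the pruned model,

$$
\theta_{t+1,j}=\theta_{t,j}-k^2\gamma\,c_t\,\tilde w_{t,j}\nabla_\theta\phi(\theta_{t,j},z_t). \tag{3}
$$

At a kink, any fixed choice of norm at most $K$ may replace the gradient. In the variables $kw_j$ and $\theta_j$, both layers have the same learning rate, which is the mean-field scaling. A unit with weight of order $R/k$ is free to travel a distance of order $KR^2/\varepsilon$.

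**Theorem 4.2.** *Let $h^\star=\int a(\theta)\phi(\theta,\cdot)\,d\pi(\theta)$, where $\int|a|\,d\pi\le R$ and $|a|\le MR$ for some $M\ge1$. Suppose that*

$$
k\ge\frac{C\lambda^3}{\varepsilon^3},\qquad T\ge\frac{C(1+KR)^2\lambda^4}{\varepsilon^6},\qquad d\ge\frac{4MkT}{\varepsilon\beta}.
$$

*With probability at least $1-\beta$, DPF with (1) and (3) satisfies*

$$
\sum_{t<T}p_t\mathcal L(h_t)\le\mathcal L(h^\star)+C\varepsilon R .
$$

The number $M$ measures how rare the useful units are at initialization. It enters the total width linearly, but it enters $k$ and $T$ only through its logarithm.

**Corollary 4.3.** *Let $\mathrm{OPT}_R$ be the infimum of $\mathcal L$ over networks $\sum_ia_i\phi(\theta_i^\star,\cdot)$ of any width with $\sum_i|a_i|\le R$ and $\|\theta_i^\star\|_2\le1$. In each of the following cases, the parameters can be chosen so that $\sum_tp_t\mathcal L(h_t)\le\mathrm{OPT}_R+C\varepsilon R$ with probability at least $1-\beta$.*

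1. *The distribution $\pi$ is uniform on the unit ball. Then $k=\tilde O(p^3/\varepsilon^3)$, $T=\tilde O((1+KR)^2p^4/\varepsilon^6)$ and $d=e^{\tilde O(p)}$ suffice.*
2. *The units are $\psi(\langle\theta,z\rangle)$ with $\psi$ 1-Lipschitz, $|\psi|\le1$ and $\|z\|_2\le1$, and $\pi=\mathcal N(0,\varepsilon^2I)$. Then $k$, $T$ and $\log d$ are polynomial in $R$, $1/\varepsilon$ and $\log(1/\beta)$, independently of $p$.*

Here $\tilde O$ hides logarithms of $p,K,R,1/\varepsilon$ and $1/\beta$. Neither case needs any further assumption on the data distribution.

## 5 Comparison with Irreversible Pruning

**Task.** Fix $\rho\in(0,1/4]$. There are $D+1$ blocks of $b$ features, so $d=(D+1)b$, and an unknown index $J\in\{1,\dots,D\}$. The label $y$ is uniform on $\{\pm1\}$. Let $v_1,\dots,v_D$ and all $\eta_{i,j}$ be uniform on $[-1,1]$, independent of each other and of $y$. Put

$$
v_0=\rho y+v_J,\qquad z_{i,j}=(v_i+\eta_{i,j})/3\qquad(0\le i\le D,\ 1\le j\le b).
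$$

Block $J$ is independent of the label. It is needed to cancel the noise in block $0$.

**Baselines.** An *irreversible method* trains a linear predictor on fresh samples. At step $t$, weight $i$ has a *record* $r_{t,i}\in\mathbb R^{2t+1}$, made of its $t$ past inputs and $t+1$ private independent standard Gaussians. The *transcript* consists of the past labels and the outcomes of the comparisons below. Initially all weights survive. At step $t=0,\dots,T$, the method chooses as functions of the transcript a size $k_t\le k_{t-1}$, a score function on records, and a vector $\alpha_t$. It then does the following.

1. It keeps the set $A_t$ of the $k_t$ survivors with the highest scores. Ties are broken by independent random priorities.
2. If $t<T$, it gives each $i\in A_t$ the weight $\langle\alpha_t,r_{t,i}\rangle$ and draws $(z_t,y_t)$. It compares the prediction with at most $\chi$ numbers, which may depend on the transcript and on $y_t$.

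With $\chi=1$ this covers hinge-loss SGD with any scale of Gaussian initialization, learning rates, mini-batches, momentum, weight decay and isotropic Gaussian gradient noise. Larger $\chi$ covers every convex loss whose derivative is rounded to $\chi+1$ levels. The score can be the magnitude (Han et al., 2015; Zhu & Gupta, 2017), the SNIP saliency (Lee et al., 2019), or any other function of the record. The schedule $k_t$ can prune before, after or throughout training. Hinge-loss DPF has the same form, except that it selects among *all* weights.

**Theorem 5.1.** *Fix $\rho$ and let $D\to\infty$. There is a block size $b=O(\log^3D)$ such that the following holds for every $J$.*

1. *DPF with the hinge loss, $\nu=0$ and $k=2b$ has expected classification error at most $\rho$ after $O(\log d)$ samples.*
2. *Consider any irreversible method with $T\le d^{1/5}$, $\chi\le d^{1/30}$ and $k_T\le d^{9/10}$. With probability $1-o(1)$, every classifier that reads only the features in $A_T$ has error at least $(1-\rho)/2$.*

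The second statement concerns the mask itself. Fine-tuning or rewinding cannot repair it, even with unlimited further data.

## 6 Discussion

**Why wider models help.** At a fixed budget $k$, a larger $d$ adds masks in Theorem 4.1 and admits rarer units in Theorem 4.2. The statistical cost is polylogarithmic in $d$. This agrees with the implicit architecture search observed by Lin et al. (2020).

**Why pruning helps optimization.** By (3), a unit that has never been active keeps its initial hidden weights, while its output weight accumulates its correlation with the residual. At most $kT$ units are ever active, so training cannot exhaust the supply of useful units. The proof tolerates feature learning in the active units, but it does not exploit it.

**The perturbation is needed.** Let $\sigma=\nu=0$, let $k$ be even, and break ties by index. Take two equally likely inputs with label $1$, the absolute loss, and $k$ consecutive copies of the indicator of each input. Copies have equal weights forever, so the mask is always one whole group and the risk is at least $1/2$. A mask with half of each group attains risk $0$ with $R=2$.

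**Limitations.** The error $\varepsilon R$ is informative when features are redundant enough for good models to have weights of order $1/k$. It does not vanish at fixed $k$. We do not know whether the requirement $k\gtrsim\varepsilon^{-3}$ can be lowered to the $\varepsilon^{-2}$ of Maurey sampling. Theorem 4.2 prunes only the output layer, and each feedback step evaluates all $d$ units, so the total training time can be exponential. Theorem 5.1 does not cover repeated passes before the mask is fixed, or coordinate-wise adaptive optimizers.

## A Missing Proofs

We write $x_t=\tilde w_t$, and $\Theta_t$ for the hidden weights when there are any. Let $\mathcal E$ be the event that $\|w_0\|_\infty\le\sigma\sqrt{2\lambda}$ and $\|\zeta_t\|_\infty\le\gamma$ for all $t<T$. It fails with probability at most $2d(T+1)e^{-\lambda}\le\beta/25$. On $\mathcal E$, using $\lambda\le\varepsilon^2T$,

$$
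\|w_{t+1}-w_t\|_\infty\le2\gamma,\qquad \|w_t\|_\infty\le\sigma\sqrt{2\lambda}+2\gamma T\le\frac{2C_0R}{\varepsilon k}. \tag{4}
$$

We use the following Chernoff bound twice. A sum of independent indicators with mean at most $q/6$ reaches $q$ with probability at most $(e/6)^q\le e^{-q/2}$.

### A.1 Stability of the mask

Let $|w|_{(1)}\ge|w|_{(2)}\ge\cdots$ be the sorted magnitudes, and put $\operatorname{gap}_q(w)=|w|_{(k)}-|w|_{(k+q)}$.

**Lemma A.1.** *Let $X\sim\mathcal N(v,\sigma'^2I)$ with $v\in\mathbb R^d$ arbitrary and $\sigma'\ge\sigma$. For an integer $1\le q\le k$ and $h=\sigma q/(132k\sqrt\lambda)$,*

$$
\Pr[\operatorname{gap}_q(X)\le h]\le50k\,e^{-q/2}.
$$

*Proof.* Let $N(s)=\#\{i:|X_i|>s\}$ and $\mu(s)=\mathbb EN(s)$. Choose $s_0\ge0$ with $\mu(s_0)=\min\{d,4k\}$. If $d\le4k$, then $N(s_0)=d\ge2k$ almost surely. Otherwise the lower Chernoff bound gives $\Pr[N(s_0)<2k]\le e^{-k/2}$.

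Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and let $A=\sqrt{2\lambda}$. For $a\le A$, Mills' inequality and the monotonicity of $\varphi/\bar\Phi$ give $\varphi(a)\le(A+1)\bar\Phi(a)$. For $a>A$ we have $\varphi(a)\le1/(2d)$. Since $\mu(s)$ is the sum of the $2d$ terms $\bar\Phi((s\pm v_i)/\sigma')$,

$$
-\mu'(s)\le\frac{4k(A+1)+1}{\sigma}\le\frac{11k\sqrt\lambda}{\sigma}\qquad(s\ge s_0).
$$

Cut $(s_0,\infty)$ into consecutive half-open intervals, each containing $q/12$ of the $|X_i|$ in expectation. The last interval is unbounded and may contain fewer. There are at most $49k$ intervals, and each has length at least $h$.

If $N(s_0)\ge2k$ and $\operatorname{gap}_q(X)\le h$, then two adjacent intervals together contain at least $q$ of the $|X_i|$. Each pair does so with probability at most $e^{-q/2}$. A union bound finishes the proof. ∎

The lemma does not apply directly to $w_t$, because the gradients depend on the noise. For $t<T$, put $s=\max\{0,t-n\}$ and write

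$$
w_t=v_t+Z_t-\gamma\sum_{i=s}^{t-1}g_i .
$$

- If $t\le n$, then $Z_t=w_0$ and $v_t=\sum_{i<t}\zeta_i$. Let $\mathcal G_t$ be generated by all samples, $\Theta_0$ and all $\zeta_i$.
- If $t>n$, then $Z_t=\sum_{i=s}^{t-1}\zeta_i$ and $v_t=w_s$. Let $\mathcal G_t$ be generated by all samples, $\Theta_0$, $w_0$ and the $\zeta_i$ with $i<s$.

In both cases $v_t$ and $\Theta_s$ are $\mathcal G_t$-measurable. The vector $Z_t$ is an isotropic Gaussian, independent of $\mathcal G_t$, with variance at least $\sigma^2$ per coordinate. If $T\le n$, only the first case occurs, which is why $\nu=0$ is then allowed.

We say that the run has *complexity $H$* if the following holds for every $t<T$. There is a $\mathcal G_t$-measurable list of at most $e^H$ vectors such that, on $\mathcal E$, the sum $\sum_{i=s}^{t-1}g_i$ is within $\ell_\infty$-distance $2$ of one of them.

**Lemma A.2.** *Suppose that the run has complexity $H$ and $\varepsilon k\ge4(H+\lambda)$. With probability at least $1-\beta/3$, the event $\mathcal E$ holds and at most $\varepsilon k$ weights enter the mask in every step.*

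*Proof.* Take $q=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$. Then $h\ge C_0\gamma/264>8\gamma$. Condition on $\mathcal G_t$ and apply Lemma A.1 to $v_t+Z_t-\gamma a$ for each vector $a$ in the list. Over all $t$ and $a$, the total failure probability is at most

$$
50kT\,e^{H-q/2}\le50kT\,e^{-\lambda}\le\beta/4 .
$$

Outside this failure event and on $\mathcal E$, each $w_t$ is within $2\gamma$ of a vector whose gap exceeds $8\gamma$. Sorted magnitudes are 1-Lipschitz in $\ell_\infty$, so $\operatorname{gap}_q(w_t)>4\gamma$. By (4), a weight of rank $k+q$ or worse stays strictly below all $k$ active weights after one step. Hence fewer than $q$ weights enter. ∎

**Lemma A.3.**

*(a) Suppose that $g_t=c_t\Phi(\Theta_t,z_t)$ with $|c_t|\le1$ and $\|\Phi\|_\infty\le1$. Suppose also that on $\mathcal E$ each step changes $\Phi(\Theta_t,z)$ by at most $n^{-2}$ in $\ell_\infty$, for every $z$. Then the run has complexity $n\log(2n+1)$.*

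*(b) For smooth losses, the run has complexity $C(1+LR)^2\lambda^7/\varepsilon^8$.*

*Proof.* (a) Replacing each $\Theta_i$ by $\Theta_s$ changes the sum by at most $n\cdot n\cdot n^{-2}=1$. Rounding each $c_i$ to a multiple of $1/n$ changes it by at most $1$ more. There are at most $(2n+1)^n$ resulting vectors.

(b) By (4), on $\mathcal E$ we have $\|x_t\|_1\le r:=2C_0R/\varepsilon$. Let $Q$ be the set of averages of $N$ points from $\{0,\pm re_1,\dots,\pm re_d\}$.

Given $\|x\|_1\le r$, draw $N$ independent such points with mean $x$, and let $x'$ be their average. Then $x'-x$ is a sum of $N$ independent centered terms of $\ell_1$-norm at most $2r/N$. Apply smoothness of $F=F(\cdot;\xi)$ to one term at a time. This gives

$$
\mathbb E\big[F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\big]\le2Lr^2/N .
$$

For smooth convex $F$, the bracket is at least $\|\nabla F(x')-\nabla F(x)\|_\infty^2/(2L)$. So some $x'\in Q$ has $\|\nabla F(x')-\nabla F(x)\|_\infty\le2Lr/\sqrt N$.

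Take $N=1+\lfloor(2Lrn)^2\rfloor$, so that this error is at most $1/n$. Use the list of all sums $\sum_{i=s}^{t-1}\nabla F(x_i';\xi_i)$ with $x_i'\in Q$. The logarithm of its length is at most $nN\log(2d+1)\le nN\lambda$, which gives the claim. ∎

### A.2 From stability to risk

Let $F_t(x)$ be the loss on sample $t$ as a function of the output weights $x$, with the hidden weights fixed at $\Theta_t$. Let $f_t$ be its expectation given the past. In all our settings $F_t$ is convex and 1-Lipschitz in $\ell_1$, and $g_t\in\partial F_t(x_t)$.

**Lemma A.4.** *Assume the hypotheses of Lemma A.2. Let $u\in\mathcal U_{2R}$ be fixed, or a function of $\Theta_0$. With probability at least $1-\beta/2$, the conclusion of Lemma A.2 holds and*

$$
\sum_{t<T}p_t\big(f_t(x_t)-f_t(u)\big)\le C\varepsilon R .
$$

*Proof.* Put $B=2R/\sqrt k$ and

$$
V_t=\tfrac12\|x_t\|_2^2-\langle w_t,u\rangle+B^2,\qquad S_t=\sqrt k\,(\|x_t\|_2+B).
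$$

We have $\langle w_t,u\rangle\le B\|x_t\|_2$, and for every real $a$,

$$
\tfrac12a^2-aB+B^2-\tfrac1{10}(a+B)^2=\tfrac1{10}(2a-3B)^2\ge0 .
$$

Hence $S_t^2\le10kV_t$. Testing the definition of $\mathcal U_{2R}$ on $\operatorname{sign}(u)$ gives $\|u\|_1\le\sqrt kB$. Therefore $\|x_t-u\|_1\le S_t$.

*One step.* Work on the event of Lemma A.2. Let $\Delta=w_{t+1}-w_t$ and $\tau=|w_t|_{(k)}$, and note that $k\tau\le S_t$. On the old mask, half the squared norm of $w_{t+1}$ is at most $\frac12\|x_t\|_2^2+\langle x_t,\Delta\rangle+2k\gamma^2$.

Pair each entering weight with a leaving one. After the step, the first has magnitude at most $\tau+2\gamma$ and the second at least $(\tau-2\gamma)_+$. Each of the at most $\varepsilon k$ exchanges thus adds at most $4\tau\gamma+2\gamma^2$. It follows that

$$
V_{t+1}\le V_t+\langle\Delta,x_t-u\rangle+4k\gamma^2+4\varepsilon\gamma S_t .
$$

Let $e_t=f_t(x_t)-f_t(u)$. By convexity, $\langle\Delta,x_t-u\rangle\le-\gamma e_t+\gamma Y_t$, where

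$$
Y_t=e_t-\big(F_t(x_t)-F_t(u)\big)+\langle\zeta_t,x_t-u\rangle/\gamma .
$$

Put $\kappa=1/(20k\gamma T)$. Then

$$
4\varepsilon\gamma S_t\le\gamma\kappa S_t^2+80\varepsilon^2k\gamma^2T,\qquad \gamma\kappa S_t^2\le \frac{V_t}{2T}.
$$

Combining these estimates,

$$
V_{t+1}\le(1+1/T)V_t-\gamma e_t+\gamma(Y_t-\kappa S_t^2)+4k\gamma^2+80\varepsilon^2k\gamma^2T. \tag{5}
$$

*The martingale.* This part does not condition on the event of Lemma A.2. Given the past, $Y_t$ is a sum of two independent terms. One is the centered version of a variable bounded by $S_t$. The other is a centered Gaussian of variance at most $S_t^2$. Hoeffding's lemma gives $\mathbb E[e^{aY_t}\mid\text{past}]\le e^{a^2S_t^2}$ for all $a$.

Let $\omega_t=(1+1/T)^{-t-1}\in[1/e,1]$. Since $\omega_t^2\le\omega_t$, the variable $\exp\big(\kappa\sum_t\omega_t(Y_t-\kappa S_t^2)\big)$ has mean at most $1$. So with probability at least $1-e^{-\lambda}\ge1-\beta/100$,

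$$
\sum_{t<T}\omega_t(Y_t-\kappa S_t^2)\le\lambda/\kappa .
$$

*Summation.* Multiply (5) by $\omega_t$ and sum. The potentials telescope and $V_T\ge0$, so

$$
\gamma\sum_{t<T}\omega_te_t\le V_0+20\lambda k\gamma^2T+4k\gamma^2T+80\varepsilon^2k\gamma^2T^2\le V_0+\frac{104R^2}{k}.
$$

Here we used $1\le\lambda\le\varepsilon^2T$ and $\varepsilon^2k\gamma^2T^2=R^2/k$. On $\mathcal E$ we have $\|x_0\|_2^2\le2\lambda k\sigma^2\le2C_0^2R^2/k$, so $V_0\le CR^2/k$. Finally, divide by $\gamma\sum_t\omega_t\ge\gamma T/e$ and use $R^2/(k\gamma T)=\varepsilon R$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** For linear predictors, Lemma A.3(a) applies with constant features. Since $k\ge C\lambda^3/\varepsilon^3\ge n$ and $d\ge2k$, we have $\log(2n+1)\le\lambda$. Thus $H\le n\lambda$ and $\varepsilon k\ge4(H+\lambda)$. For smooth losses, the last inequality follows from Lemma A.3(b). Now apply Lemma A.4 with $f_t=f$ and with $u$ a minimizer of $f$ on $\mathcal U_R$. ∎

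**Proof of Theorem 4.2.** By (3) and (4), on $\mathcal E$ one step changes any feature by at most

$$
K^2k^2\gamma\cdot\frac{2C_0R}{\varepsilon k}=\frac{2C_0K^2R^2}{\varepsilon^2T}\le n^{-2}.
$$

So Lemma A.3(a) applies, and $\varepsilon k\ge4(H+\lambda)$ as before.

Define $u_j=a(\theta_{0,j})/d$. Then $\|u\|_\infty\le MR/d\le R/k$. Since $\int a^2d\pi\le MR^2$, Chebyshev's inequality gives $\Pr[\|u\|_1>2R]\le M/d\le\beta/4$. In that exceptional case we apply Lemma A.4 to the zero vector. Otherwise $u\in\mathcal U_{2R}$.

For each $z$, the sum $\sum_ju_j\phi(\theta_{0,j},z)$ has mean $h^\star(z)$ and variance at most $MR^2/d$. By the inequalities of Jensen and Markov,

$$
\mathbb E_z\Big|\sum_ju_j\phi(\theta_{0,j},z)-h^\star(z)\Big|\le\varepsilon R
$$

except with probability $M/(d\varepsilon^2)\le\beta/4$.

By (3), at most $kT$ units ever move. Replacing $\Theta_0$ by $\Theta_t$ therefore changes the sum by at most $2kT\cdot MR/d\le\varepsilon R$. Hence $f_t(u)\le\mathcal L(h^\star)+2\varepsilon R$ for all $t<T$. Since $f_t(x_t)=\mathcal L(h_t)$, Lemma A.4 gives the claim. ∎

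**Proof of Corollary 4.3.** Fix a network with risk at most $\mathrm{OPT}_R+\varepsilon R$. We replace each of its units by an average over nearby parameters.

In case 1, let $r=\min\{1,\varepsilon/K\}$. Average over the ball of radius $r$ around $(1-r)\theta_i^\star$. This ball lies in the unit ball and within distance $2r$ of $\theta_i^\star$. The predictions change by at most $2\varepsilon R$, and we may take $M=r^{-p}$.

In case 2, use the law of $\theta_i^\star+\varepsilon G$ with $G$ standard Gaussian, restricted without renormalization to $\langle G,\theta_i^\star\rangle\le1/\varepsilon$. Its density with respect to $\pi$ is at most $M=e^{3/(2\varepsilon^2)}$. The discarded mass is at most $\varepsilon^2$, so the predictions change by at most $(\varepsilon+\varepsilon^2)R$.

In both cases take $\lambda=C\big(\log M+\log\frac{2+KR}{\varepsilon\beta}\big)$, and take $k,T,d$ as small as Theorem 4.2 allows. Then $\lambda\ge\log(100dT/\beta)$, and the theorem applies. ∎

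### A.4 Proof of Theorem 5.1

**Part 1.** Let $u$ equal $3/(\rho b)$ on block $0$, $-3/(\rho b)$ on block $J$, and zero elsewhere. It is $k$-sparse with norm $R/\sqrt k$ for $R=6/\rho$. Its prediction is $y$ plus centered noise of variance $2/(3\rho^2b)$. So its hinge risk is at most $1/(\rho\sqrt b)$.

Take $\beta=1/D$, $\lambda=3\log D$, and $\varepsilon$ a small constant multiple of $\rho^2$. Take $T=\lceil\lambda/\varepsilon^2\rceil\le n$ and $b=\lceil C\lambda^3/\varepsilon^3\rceil$. For large $D$, the hypotheses of Theorem 4.1 hold. The hinge loss dominates the classification error, so the expected error is at most

$$
\frac1D+\frac1{\rho\sqrt b}+\frac{6C\varepsilon}{\rho}\le\rho .
$$

**Part 2.** We couple the real run with a *null* run. In the null run $v_0=\rho y+v'$, where $v'$ is a new independent uniform variable. The two runs share the labels, and they share the records and priorities of blocks $1,\dots,D$. The law of the null run is invariant under permutations of these blocks. Let $N=d^{9/10}$, and let $t^\star\le T$ be the first step of the null run with $k_t\le N$.

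*Step 1: while the transcripts agree, the masks are close.* Regard the two versions of block $0$ as distinct weights. Both runs then select the same number of weights, according to one common ranking.

Suppose we select equally many top elements $A'\subseteq A$ and $B'\subseteq B$ from two sets of equal size. Say that the lowest element of $A'$ is no lower than that of $B'$. Then $A'\cap B\subseteq B'$, and so

$$
|B'\setminus A'|=|A'\setminus B'|\le|A\setminus B| .
$$

By induction, each run has at most $b$ survivors that the other lacks.

Now suppose a shared weight is kept by the real run at the step when the null run drops it. Its ranks in the two runs differ by at most $b$. So it is among the $b$ highest-ranked weights that the null run drops at that step. Let $W$ contain these at most $b$ weights for every step, together with the null survivors at $t^\star$. Then $W$ depends only on the null run, and $|W|\le N+b(T+1)$. By symmetry,

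$$
\Pr[W\text{ meets block }J]\le\frac{N+b(T+1)}{D}=o(1).
$$

If the comparisons agree at all steps before $t^\star$, the final real mask lies in the union of $W$ and block $0$.

*Step 2: large masks have large norm.* We use the standard fact that a log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$.

Fix $t$ and a unit vector $\alpha$. In the null run, condition on all labels and all $v$'s. The variables $\langle\alpha,r_{t,i}\rangle$ are then independent and log-concave, with variance at least $1/27$. Their densities are therefore at most $6$. The expected number of them with magnitude below $N/(144d)$ is at most $N/12$. This number reaches $N/2$ with probability at most $e^{-N/4}$.

There are at most $(T+1)(4\chi+2)^T=e^{o(N)}$ possible transcripts, and hence at most that many vectors $\alpha_t$. By a union bound, with probability $1-o(1)$ the null run satisfies

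$$
\Big(\sum_{i\in A_t}\langle\alpha_t,r_{t,i}\rangle^2\Big)^{1/2}\ge\frac{N^{3/2}}{Cd}\|\alpha_t\|_2\qquad\text{for all }t<t^\star. \tag{6}
$$

With probability $1-o(1)$, all private Gaussians are at most $\log d$ in magnitude. Then in both runs

$$
\|r_{t,i}\|_2\le\sqrt{2T+1}\,\log d\qquad\text{for all }t,i. \tag{7}
$$

*Step 3: the transcripts agree.* Consider a step $t<t^\star$. Condition on a past in which the transcripts agree and (6) and (7) hold at step $t$. If $\alpha_t=0$, both predictions vanish.

Otherwise, by Step 1 and (7), the two predictions differ by at most $2b\sqrt{2T+1}\,\|\alpha_t\|_2\log d$. Condition also on the current label and the current $v$'s. The null prediction is then log-concave, because the $\eta_{i,j}$ are fresh. By (6), its density is at most $Cd/(N^{3/2}\|\alpha_t\|_2)$.

A comparison can differ only if the null prediction is within the above distance of one of the $\chi$ numbers. Summing over the steps, this has probability at most

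$$
\frac{C\chi\,b\,T^{3/2}\,d\log d}{N^{3/2}}\le C\,b\,d^{\,1/3-7/20}\log d=o(1).
$$

*Conclusion.* With probability $1-o(1)$, the final real mask contains no feature of block $J$. The remaining features depend on the label only through $v_0$. Given $y$, this variable is uniform on $[\rho y-1,\rho y+1]$. These two laws have total variation distance $\rho$, so every classifier has error at least $(1-\rho)/2$. ∎
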